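\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\NIQSZK}{\mathsf{NIQSZK}}
\newcommand{\QEA}{\mathrm{TsallisQEA}_q}

\begin{document}

\title{Trace Estimation of Quantum State Powers:\\ An Elementary Proof by Averaging Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liu, and Wang bounded the number of samples of a rank-$r$ quantum state $\rho$
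needed to estimate $\tr(\rho^q)$ with additive error $\eps$. Their proofs rest on
Schur--Weyl duality and on earlier estimates for random Young diagrams. We prove all of
their sample bounds from scratch, using only linear algebra and elementary probability.
\begin{itemize}
\item For $q>2$, the sample complexity is $\Theta(1/\eps^2)$.
\item For $1<q<2$, it is $O(1/\eps^{\frac{2}{q-1}})$ and, in large dimension,
$\Omega(1/\eps^{\max\{\frac1{q-1},2\}})$.
\item For $0<q<1$, it is $O((r/\eps)^{2/q})$ and $\Omega((r/\eps)^{1/q})$.
\end{itemize}
The first two upper bounds save a factor of $\log(1/\eps)$ over the original ones.
One observable, built from averages of swaps, gives all three upper bounds, and its
analysis comes down to the variance of a binomial distribution. The high-dimensional
lower bounds come down to counting the fixed points of a random permutation. We also
derive their $\NIQSZK$-hardness theorem for $0<q<1$ from the standard complete problem
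by one application of H\"older's inequality.
\end{abstract}

\section{Introduction}

A basic task in quantum property testing \cite{MdW16} is to estimate a function of the
spectrum of an unknown state $\rho$ from independent samples. The power trace
$\tr(\rho^q)$ is a central example, since it determines the R\'enyi and Tsallis entropies
of order $q$. When $q\ge2$ is an integer, it is the expectation of a cyclic shift of $q$
samples, so $O(1/\eps^2)$ samples give additive error $\eps$ \cite{BCWdW01,EAO02}. No such
identity is available for other $q$. Liu and Wang \cite{LW25} nevertheless found an
estimator for every $q>1$ whose cost, $\widetilde O(1/\eps^{3+\frac2{q-1}})$, does not
depend on the dimension. Chen, Liu, and Wang \cite{CLW}, extending \cite{CW25}, lowered
this to $\widetilde O(1/\eps^{\max\{\frac{2}{q-1},2\}})$, proved lower bounds, and treated
$0<q<1$.

Much of the difficulty in \cite{CLW} lies in three imported results about the Young
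diagram produced by weak Schur sampling. They bound the mean squared error of each row
\cite[Theorem~1.5]{OW17}, the total error of all rows \cite[Theorem~1.7]{OW16}, and the
distance to the Plancherel distribution \cite[Lemma~6]{CHW07}. In this paper, we show
that none of them is needed. Our proofs use no representation theory and no Haar
integration.

\subsection{Main Results}

We reprove Theorems 1.1--1.4 of \cite{CLW}, with the logarithmic factors removed from the
first two. Throughout, $q$ is fixed and implicit constants depend only on $q$. Lower
bounds for $q>1$ are for sufficiently small $\eps$.

\paragraph{The case of $q>2$.} Here the bounds match up to a constant factor.

\begin{theorem}[Theorems \ref{thm:ub2} and \ref{thm:lb2}]\label{thm:main1}
For $q>2$, the sample complexity of estimating $\tr(\rho^q)$ with additive error $\eps$
is $\Theta(1/\eps^2)$ in every dimension $d\ge2$.
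\end{theorem}

\paragraph{The case of $1<q<2$.} The cost is still bounded independently of the dimension.

\begin{theorem}[Theorems \ref{thm:lb2}, \ref{thm:ub1} and \ref{thm:lb1}]\label{thm:main2}
For $1<q<2$, the sample complexity is $O(1/\eps^{\frac2{q-1}})$ in every dimension, and
$\Omega(1/\eps^{\max\{\frac1{q-1},2\}})$ in all sufficiently large dimensions.
\end{theorem}

\paragraph{The case of $0<q<1$.} The cost now depends on a known bound $r\le d$ on the
rank. Taking $r=d$ covers all states.

\begin{theorem}[Theorems \ref{thm:ub0} and \ref{thm:lb0}]\label{thm:main3}
For $0<q<1$ and states of rank at most $r$, the sample complexity is $O((r/\eps)^{2/q})$
and, for sufficiently large $r$, $\Omega((r/\eps)^{1/q})$.
\end{theorem}

\begin{theorem}[Theorem \ref{thm:hard}]\label{thm:main4}
For $0<q<1$, the Tsallis entropy approximation problem $\QEA$ is $\NIQSZK$-hard.
\end{theorem}

The proofs of Theorems \ref{thm:main1}--\ref{thm:main3} are self-contained.
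Theorem~\ref{thm:main4} is a reduction from the same known hard problem as in \cite{CLW}.
Table~\ref{tab} compares the ingredients.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.27\textwidth}}
\toprule
Result & In \cite{CLW} & In this paper\\
\midrule
Upper bounds & Schur--Weyl duality, the bounds of \cite{OW16,OW17}, row-wise medians,
truncation of the spectrum & Variance of a binomial, triangle inequality\\
\addlinespace
High-dimensional lower bounds & Haar averaging, Schur polynomials, the bound of
\cite{CHW07}, a Chernoff bound & Cauchy--Schwarz, fixed points of a permutation\\
\addlinespace
Hardness reduction & Two constrained optimization problems, a Taylor expansion &
H\"older's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

\paragraph{Upper bounds.}
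As in \cite{LW25}, we regard $\tr(\rho^q)$ as the mean of $\alpha^{q-1}$, where each
eigenvalue $\alpha$ is drawn with probability $\alpha$. We may think of every sample as a
random eigenvector of $\rho$, so every register holds one such draw. Let $X_i$ be the
average of the swaps between register $i$ and the $n$ other registers. The key observation
is that the product of the sampled eigenvectors is an approximate eigenvector of $X_i$.
Its approximate eigenvalue is the draw held by register $i$, and the error is at most
$1/\sqrt n$ in every dimension.

The $X_i$ do not commute, so they cannot all be measured. However, a common approximate
eigenvector of several operators is an approximate eigenvector of their average. We
therefore measure the average of the operators $f(X_i)$, where $f$ is $x^{q-1}$ made
constant below $1/\sqrt n$. The spectrum is never estimated, so there is no union bound
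and no logarithmic loss.

\paragraph{Lower bounds.}
The spectra of our hard instances are essentially those of \cite{CLW}: they are flat on
$m$ or on $2m$ dimensions, possibly with one more eigenvalue. We hide the smaller support
by a random perfect matching instead of a Haar-random unitary. The overlap of two such
states counts the edges shared by their matchings, which makes the second-moment
calculation immediate.

\paragraph{Computational hardness.}
Following \cite{CCKV08,CLW}, we compare the entropy of a state with its distance from the
maximally mixed state. After normalization, $\tr(\rho^q)$ is a sum of weighted geometric
means of two distributions. We bound it through their pointwise minimum and maximum.

\subsection{Related Work}

Stronger bounds are now known for $q<2$. Wang \cite{Wan26a} proved the lower bounds
$\widetilde\Omega(1/\eps^{\frac{2}{q-1}})$ for $1<q<2$ and
$\widetilde\Omega(d^{1+1/q}/\eps^{1/q}+d^{2-2q}/\eps^2)$ for $0<q<1$, using Haar-random
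ensembles, moment matching, and best polynomial approximation. Chen and Wang \cite{CW26}
matched the latter up to logarithms, using tomography in Bures $\chi^2$-divergence. Those
arguments are considerably longer than ours, and we do not recover their stronger bounds.
The dependence on large $q$ is studied in \cite{Wan26b}.

Our estimator combines known ideas. That a swap with a fresh sample acts on average like
$\rho$ is the principle behind density matrix exponentiation \cite{LMR14}. Up to
relabeling, $nX_i$ is a Jucys--Murphy element (see \cite{OV96}), and Biane \cite{Bia01}
used the spectral distribution of these elements to study random Young diagrams. Averaging
an observable over the registers is the idea behind quantum U-statistics \cite{GB10},
which are applied to polynomial functionals in \cite{BOW19,CGW26}. For $f(x)=x$, our
observable is the purity estimator of \cite{BOW19}. To our knowledge, its extension to
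non-polynomial $f$ and the analysis by approximate eigenvectors are new.

The second-moment argument in Lemma~\ref{lem:chi} is the quantum Ingster--Suslina method
of O'Donnell and Wadhwa \cite{OWad25}; see also \cite{TKR10} for the underlying
inequality. They apply it to mixedness testing through concentration on the unitary
group, and \cite{DSW26} applies it to a random-sign ensemble. What we add is the choice of
random matchings, for which no concentration inequality is needed. These states resemble
those of the quantum collision problem \cite{CHW07}. Lemma~\ref{lem:holder} is an
inequality of a classical type: its lower bound is the commuting case of \cite{ACM07}, and
for $q=1/2$ it is the commuting case of \cite{FvdG99}.

\subsection{Discussion}

Theorems \ref{thm:main1} and \ref{thm:main2} answer the first question of
\cite[Section~1.4]{CLW}, on removing the logarithmic factor. The method is not specific to
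powers: by Lemma~\ref{lem:error}, $O(1/\eps^2)$ samples suffice to estimate
$\tr(\rho f(\rho))$ for any fixed Lipschitz function $f$. We leave two questions.
\begin{enumerate}
\item Does another choice of $f$ attain the bound of \cite{CW26} for $0<q<1$?
\item Is there an equally elementary ensemble for the lower bounds of \cite{Wan26a}?
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

We write $\rho=\sum_a\alpha_a\ket{\psi_a}\bra{\psi_a}$, where the $\ket{\psi_a}$ are
orthonormal and $a$ indexes the \emph{positive} eigenvalues. An estimator has
\emph{error $\eps$} if its output is within $\eps$ of $\tr(\rho^q)$ with probability at
least $2/3$ for every admissible $\rho$. We take $0<\eps<1$. By Markov's inequality, a
mean absolute error of at most $\eps/3$ is enough. The Euclidean, trace, and
Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. A scalar added
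to an operator stands for that multiple of the identity.

\subsection{Averaged swaps as quantum estimators}

Take $n+1$ samples of $\rho$, where $n\ge1$, in registers $0,1,\dots,n$. Let $S_{ij}$ swap
registers $i$ and $j$. For a bounded function $f\colon[-1,1]\to\mathbb R$, define
\[
\tau=\frac1{\sqrt n},\qquad
X_i=\frac1n\sum_{j\ne i}S_{ij},\qquad
M_f=\frac1{n+1}\sum_{i=0}^n f(X_i).
\]
Each $X_i$ is Hermitian with spectrum in $[-1,1]$. Thus $M_f$ is a well-defined
observable, and it does not depend on $\rho$.

For the analysis, draw a word $w=(w_0,\dots,w_n)$ with independent letters,
$\Pr[w_i=a]=\alpha_a$, and put $\ket w=\ket{\psi_{w_0}}\otimes\dots\otimes\ket{\psi_{w_n}}$.
Different words give orthogonal unit vectors. Since $\rho^{\otimes(n+1)}=\E\,\ket w\bra w$,
we may assume that the measured state is $\ket w$.

\begin{lemma}[Approximate eigenvectors]\label{lem:swap}
For every register $i$ and letter $a$,
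\[
\E\Bigl[\bigl\|(X_i-\alpha_a)\ket w\bigr\|^2\Bigm| w_i=a\Bigr]
=\frac{1-\alpha_a^2}{n}\le\tau^2 .
\]
\end{lemma}

\begin{proof}
Given $w_i=a$, the number $k$ of positions $j\neq i$ with $w_j=a$ is binomial with
parameters $n$ and $\alpha_a$. For these $j$, the swap $S_{ij}$ fixes $\ket w$. For every
other $j\ne i$, it produces a word that differs from $w$ exactly at $i$ and $j$. These
$n-k$ words are distinct from each other and from $w$, so
\[
\bigl\|(X_i-\alpha_a)\ket w\bigr\|^2=\Bigl(\frac kn-\alpha_a\Bigr)^2+\frac{n-k}{n^2}.
\]
The two terms have means $\alpha_a(1-\alpha_a)/n$ and $(1-\alpha_a)/n$.
\end{proof}

\begin{lemma}[Error of the estimator]\label{lem:error}
Suppose that $|f(x)|\le B$ and $|f(x)-f(\alpha_a)|\le L_a|x-\alpha_a|$ for all
$x\in[-1,1]$ and all $a$. Then the outcome $\hat P$ of measuring $M_f$ on
$\rho^{\otimes(n+1)}$ satisfies
\[
\E\Bigl|\hat P-\sum_a\alpha_af(\alpha_a)\Bigr|\le\tau\sum_a\alpha_aL_a+\tau B .
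\]
\end{lemma}

\begin{proof}
Let $Y=\frac1{n+1}\sum_if(\alpha_{w_i})$. It has mean $\sum_a\alpha_af(\alpha_a)$ and
variance at most $B^2/(n+1)$, so $\E|Y-\E Y|\le\tau B$. For fixed $w$, the Born rule gives
$\E[(\hat P-Y)^2\mid w]=\|(M_f-Y)\ket w\|^2$. By Jensen's inequality and the triangle
inequality,
\begin{align*}
\E\bigl[\,|\hat P-Y|\bigm| w\bigr]
&\le\frac1{n+1}\sum_{i=0}^n\bigl\|\bigl(f(X_i)-f(\alpha_{w_i})\bigr)\ket w\bigr\|\\
&\le\frac1{n+1}\sum_{i=0}^nL_{w_i}\bigl\|(X_i-\alpha_{w_i})\ket w\bigr\| .
\end{align*}
For the second line, expand $\ket w$ in an orthonormal eigenbasis of $X_i$ and apply the
hypothesis on $f$ at each eigenvalue. By Lemma~\ref{lem:swap}, the last norm has mean at
most $\tau$ given any value of $w_i$. Hence $\E|\hat P-Y|\le\tau\sum_a\alpha_aL_a$.
\end{proof}

Algorithm~\ref{alg} is our estimator for every $q$.

\begin{algorithm}[ht]
\caption{$\texttt{SwapEstimate}(\rho,q,n)$}\label{alg}
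\begin{algorithmic}[1]
\Require $n+1$ samples of $\rho$ and an order $q>0$.
\Ensure An approximation $\hat P$ to $\tr(\rho^q)$.
\State Set $\tau\gets1/\sqrt n$ and $f(x)\gets\max\{x,\tau\}^{q-1}$.
\State Measure $M_f$ on the samples and return the observed eigenvalue $\hat P$.
\end{algorithmic}
\end{algorithm}

From now on, $f$ is the function in Algorithm~\ref{alg}. It equals $x^{q-1}$ for
$x\ge\tau$, so Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:master}
\E\bigl|\hat P-\tr(\rho^q)\bigr|\le
\tau\sum_a\alpha_aL_a+\tau B
+\sum_{a:\,\alpha_a<\tau}\alpha_a\bigl|\tau^{q-1}-\alpha_a^{q-1}\bigr| .
\end{equation}

\begin{remark}[Time efficiency]
No theorem below depends on this remark. Like the estimators of \cite{CLW},
Algorithm~\ref{alg} can be run in time $\mathrm{poly}(n,\log d)$. Indeed, $M_f$ is a linear
combination of register permutations that is invariant under conjugation by them. It
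therefore acts as a scalar on each irreducible representation $\lambda$ of the symmetric
group. On $\lambda$, the operator $nX_i$ has one eigenvalue $c(b)$ for each removable box
$b$, namely its column index minus its row index, with multiplicity $\dim(\lambda-b)$
\cite{OV96}. Taking traces shows that the scalar is
$\sum_b f(c(b)/n)\dim(\lambda-b)/\dim(\lambda)$. One can obtain $\lambda$ by one round of
weak Schur sampling, which takes polynomial time \cite[Section~4.2.2]{MdW16}, and evaluate
this sum by the hook length formula.
\end{remark}

\subsection{State discrimination by second moments}

All our lower bounds use the following form of the method of \cite{OWad25}. The hard
states may live in a dimension smaller than $d$, since they can be embedded in
$\mathbb C^d$.

\begin{lemma}\label{lem:chi}
Let $\sigma$ be an invertible state and $\{\rho_\theta\}$ a finite family of states on the
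same space, with $|\tr(\rho_\theta^q)-\tr(\sigma^q)|>2\eps$ for every $\theta$. If an
estimator using $n$ samples has error $\eps$ on all these states, then for independent
uniform $\theta$ and $\theta'$,
\[
\E\Bigl[\bigl(\tr(\sigma^{-1}\rho_\theta\rho_{\theta'})\bigr)^n\Bigr]\ge\frac{13}9 .
\]
\end{lemma}

\begin{proof}
Put $\Sigma=\sigma^{\otimes n}$ and $D=\E[\rho_\theta^{\otimes n}]-\Sigma$. The output is
within $\eps$ of $\tr(\sigma^q)$ with probability at least $2/3$ on $\sigma$, and at most
$1/3$ on every $\rho_\theta$. The difference of these probabilities is at most the trace
distance, so $\frac12\|D\|_1\ge\frac13$. By the Cauchy--Schwarz inequality,
\[
\frac49\le\|D\|_1^2\le\|\Sigma^{1/2}\|_2^2\,\|\Sigma^{-1/2}D\|_2^2=\tr(\Sigma^{-1}D^2)
=\E\Bigl[\bigl(\tr(\sigma^{-1}\rho_\theta\rho_{\theta'})\bigr)^n\Bigr]-1 .\qedhere
\]
\end{proof}

\section{The Case of \texorpdfstring{$q>2$}{q > 2}}

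\subsection{Upper bound}

\begin{theorem}\label{thm:ub2}
For $q\ge2$, Algorithm~\ref{alg} with $n=\lceil9(q+1)^2/\eps^2\rceil$ has error $\eps$.
\end{theorem}

\begin{proof}
The slope of $x^{q-1}$ on $[\tau,1]$ is at most $q-1$, so we may take $L_a=q-1$ and $B=1$.
The last sum in \eqref{eq:master} is at most $\tau^{q-1}\le\tau$. The mean error is thus
at most $(q+1)\tau\le\eps/3$.
\end{proof}

\subsection{Lower bound}

This is the usual two-point argument, with essentially the instance used in \cite{CLW}.

\begin{theorem}\label{thm:lb2}
For $q>1$, $d\ge2$, and sufficiently small $\eps$, every estimator with error $\eps$ uses
$\Omega(1/\eps^2)$ samples.
\end{theorem}

\begin{proof}
Let $c=q\bigl((2/3)^{q-1}-(1/3)^{q-1}\bigr)>0$ and $\delta=3\eps/c$, and assume
$\delta\le1/3$. Take $\sigma=\diag(\frac23,\frac13)$ and the single alternative
$\rho=\diag(\frac23+\delta,\frac13-\delta)$. Convexity of $x^q$ gives
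$\tr(\rho^q)-\tr(\sigma^q)\ge c\delta>2\eps$. Since
$\tr(\sigma^{-1}\rho^2)=1+9\delta^2/2$, Lemma~\ref{lem:chi} gives
$e^{9n\delta^2/2}\ge13/9$, and so $n=\Omega(1/\eps^2)$.
\end{proof}

\section{The Case of \texorpdfstring{$1<q<2$}{1 < q < 2}}

\subsection{Upper bound}

\begin{theorem}\label{thm:ub1}
For $1<q<2$, Algorithm~\ref{alg} with $n=\lceil(9/\eps)^{\frac2{q-1}}\rceil$ has error
$\eps$.
\end{theorem}

\begin{proof}
The slope of $x^{q-1}$ on $[\tau,1]$ is at most $\tau^{q-2}$, so we may take
$L_a=\tau^{q-2}$ and $B=1$. Each of the three terms in \eqref{eq:master} is then at most
$\tau^{q-1}\le\eps/9$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lb1}
For $1<q<2$, sufficiently small $\eps$, and $d\ge3/\eps^{\frac1{q-1}}$, every estimator
with error $\eps$ uses $\Omega(1/\eps^{\frac1{q-1}})$ samples.
\end{theorem}

We prove a lemma that also covers $0<q<1$. For $q\neq 1$, put
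$\kappa=|2^{1-q}-1|\in(0,1)$.

\begin{lemma}[Random matchings]\label{lem:match}
Let $q>0$ with $q\ne1$, let $m\ge1$ be an integer, and let $0<\Delta\le1$ satisfy
$\kappa\Delta^qm^{1-q}>2\eps$. Every estimator with error $\eps$ in dimension $2m+1$ uses
$n\ge m/(4\Delta)$ samples.
\end{lemma}

\begin{proof}
For each permutation $\pi$ of $\{1,\dots,m\}$, with permutation matrix $P_\pi$, let
\[
\sigma=(1-\Delta)\oplus\frac\Delta{2m}\begin{pmatrix}I&0\\0&I\end{pmatrix},\qquad
\rho_\pi=(1-\Delta)\oplus\frac\Delta{2m}
\begin{pmatrix}I&P_\pi\\P_\pi^{\mathsf T}&I\end{pmatrix}.
\]
Here $1-\Delta$ is a $1\times1$ block, omitted when $\Delta=1$. The last matrix is twice a
projector of rank $m$. So $\rho_\pi$ is a state, and
\[
|\tr(\rho_\pi^q)-\tr(\sigma^q)|=\Delta^q\,|m^{1-q}-(2m)^{1-q}|=\kappa\Delta^qm^{1-q}>2\eps .
\]
Let $F=\tr(P_\pi^{\mathsf T}P_{\pi'})$ be the number of points at which $\pi$ and $\pi'$
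agree. Multiplying the blocks gives
\[
\tr(\sigma^{-1}\rho_\pi\rho_{\pi'})=1-\Delta+\frac{\Delta}{2m}(2m+2F)=1+\frac{\Delta F}m .
\]
Independent uniform $\pi$ and $\pi'$ agree on a given set of $k\le m$ points with
probability $(m-k)!/m!$, so $\E\binom Fk=1/k!$. With $z=e^{n\Delta/m}$,
Lemma~\ref{lem:chi} and the binomial theorem yield
\[
\frac{13}9\le\E\Bigl[\Bigl(1+\frac{\Delta F}m\Bigr)^n\Bigr]\le\E[z^F]
=\sum_{k=0}^m\frac{(z-1)^k}{k!}\le e^{z-1}.
\]
Hence $n\Delta/m\ge\ln\bigl(1+\ln\frac{13}9\bigr)>\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
For $\eps\le\kappa/3$, apply Lemma~\ref{lem:match} with $\Delta=1$ and
$m=\lfloor(\kappa/(3\eps))^{\frac1{q-1}}\rfloor\ge1$. Then $\kappa m^{1-q}\ge3\eps$ and
$2m+1\le d$, so $n\ge m/4$.
\end{proof}

\section{The Case of \texorpdfstring{$0<q<1$}{0 < q < 1}}

\subsection{Upper bound}

\begin{theorem}\label{thm:ub0}
For $0<q<1$, Algorithm~\ref{alg} with $n=\lceil(9r/\eps)^{2/q}\rceil$ has error $\eps$ on
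all states of rank at most $r$.
\end{theorem}

\begin{proof}
For $\tau\le y\le z$, we have $(y/z)^{1-q}\ge y/z$, and therefore
\[
0\le y^{q-1}-z^{q-1}=y^{q-1}\bigl(1-(y/z)^{1-q}\bigr)\le\tau^{q-1}\,\frac{z-y}{z}.
\]
(A similar estimate appears in \cite{CW26}.) Let $y$ and $z$ be the smaller and the larger
of $\max\{x,\tau\}$ and $\max\{\alpha_a,\tau\}$. Then $z-y\le|x-\alpha_a|$ and
$z\ge\alpha_a$, so we may take $L_a=\tau^{q-1}/\alpha_a$ and $B=\tau^{q-1}$. The first two
terms of \eqref{eq:master} are at most $r\tau^q$ and $\tau^q$. The last sum has at most
$r$ summands, each at most $\alpha_a^q\le\tau^q$. The mean error is thus at most
$3r\tau^q\le\eps/3$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lb0}
Let $0<q<1$, and let $r\le d$ be sufficiently large in terms of $q$. For all $0<\eps<1$,
every estimator with error $\eps$ on states of rank at most $r$ uses
$\Omega((r/\eps)^{1/q})$ samples.
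\end{theorem}

\begin{proof}
Let $m=\lfloor(r-1)/2\rfloor$ and define $\Delta$ by $\kappa\Delta^qm^{1-q}=3\eps$. Then
$\Delta\le1$ once $\kappa m^{1-q}\ge3$. Every state in dimension $2m+1$ has rank at most
$r$, so Lemma~\ref{lem:match} gives
\[
n\ge\frac m{4\Delta}=\frac14\Bigl(\frac{\kappa m}{3\eps}\Bigr)^{1/q}.\qedhere
\]
\end{proof}

\subsection{Computational hardness}

In this subsection, an instance is a quantum circuit that is run on the all-zero input,
and $\rho$ is the reduced state of its $n$ output qubits. As in \cite{CLW}, $n$ is the
growing size parameter. Put
\[
\gamma=\tfrac12\bigl\|\rho-I/2^n\bigr\|_1,\qquad K=2^{n(1-q)},\qquad
\mathrm S_q(\rho)=\frac{\tr(\rho^q)-1}{1-q},\qquad \mathrm S_{\max}=\frac{K-1}{1-q}.
\]
The problem $\QEA[t,g]$ asks whether $\mathrm S_q(\rho)\ge t(n)+g(n)$ (yes) or
$\mathrm S_q(\rho)\le t(n)-g(n)$ (no). We reduce from the standard hard problem, closeness
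to the maximally mixed state.

\begin{fact}[{\cite{Kob03,BST10}; \cite[Section~8.1]{CCKV08}}]\label{fact:qscmm}
It is $\NIQSZK$-hard to decide whether $\gamma\le1/n$ (yes) or $\gamma\ge1-1/n$ (no).
\end{fact}

We keep the exact threshold and range of $n$ from \cite[Theorem~5.5]{CLW}.

\begin{theorem}\label{thm:hard}
Let $0<q<1$ and $n\ge\frac5{q(1-q)}$, and set
\[
t=\mathrm S_{\max}-h,\qquad
h=\frac{\mathrm S_{\max}}2\Bigl(\frac1n+2^{-n}\Bigr)+\frac{qK}4\Bigl(1-\frac1n\Bigr)^2 .
\]
Then $\QEA[t,g]$ is $\NIQSZK$-hard whenever $0<g\le qK/40$. Since $K\ge2^{5/q}$, this
includes all $0<g\le2^{5/q}q/40$.
\end{theorem}

\begin{lemma}\label{lem:holder}
For $0<q<1$ and $s=\min\{q,1-q\}$, we have
$1-\gamma\le\tr(\rho^q)/K\le(1-\gamma^2)^s$.
\end{lemma}

\begin{proof}
Let $p$ list all $2^n$ eigenvalues of $\rho$ and let $\nu$ be the uniform distribution, so
that $\tr(\rho^q)/K=\sum_jp_j^q\nu_j^{1-q}$. The numbers $u_j=\min\{p_j,\nu_j\}$ sum to
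$1-\gamma$, and the numbers $v_j=\max\{p_j,\nu_j\}$ sum to $1+\gamma$. Let $\mu=\nu$ if
$q\le1/2$, and $\mu=p$ otherwise. Then
\[
u_j\le p_j^q\nu_j^{1-q}=u_j^s\,v_j^s\,\mu_j^{1-2s}.
\]
Summing over $j$ gives the lower bound. By H\"older's inequality, the right-hand sides sum
to at most $(1-\gamma)^s(1+\gamma)^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction from Fact~\ref{fact:qscmm} leaves the circuit unchanged. Since
$(1-\gamma^2)^s\le1-s\gamma^2\le1-q(1-q)\gamma^2$, Lemma~\ref{lem:holder} gives
\[
qK\gamma^2\le\mathrm S_{\max}-\mathrm S_q(\rho)\le\frac{K\gamma}{1-q}.
\]
The assumption on $n$ gives $\frac1{n(1-q)}\le0.2\,q$ and $n\ge20$, whence
$(1-1/n)^2\ge0.9$. So $\mathrm S_{\max}-\mathrm S_q(\rho)$ is at most $0.2\,qK$ on yes
instances and at least $0.9\,qK$ on no instances. The same two estimates, together with
$2^{-n}\le1/n$, give $0.225\,qK\le h\le0.45\,qK$. Hence $\mathrm S_q(\rho)\ge t+qK/40$ on
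yes instances, and $\mathrm S_q(\rho)\le t-qK/40$ on no instances.
\end{proof}

\begin{thebibliography}{BCWdW01}
\small

\bibitem[ACM+07]{ACM07}
K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and
F.~Verstraete. Discriminating states: the quantum Chernoff bound.
\emph{Phys. Rev. Lett.} 98, 160501, 2007.

\bibitem[BCWdW01]{BCWdW01}
H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf. Quantum fingerprinting.
\emph{Phys. Rev. Lett.} 87, 167902, 2001.

\bibitem[Bia01]{Bia01}
P.~Biane. Approximate factorization and concentration for characters of symmetric groups.
\emph{Int. Math. Res. Notices}, 2001.

\bibitem[BOW19]{BOW19}
C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. \emph{STOC}, 2019.

\bibitem[BST10]{BST10}
A.~Ben-Aroya, O.~Schwartz, and A.~Ta-Shma. Quantum expanders: motivation and construction.
\emph{Theory of Computing} 6, 2010.

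\bibitem[CCKV08]{CCKV08}
A.~Chailloux, D.~F. Ciocan, I.~Kerenidis, and S.~Vadhan. Interactive and noninteractive
zero knowledge are equivalent in the help model. \emph{TCC}, 2008.

\bibitem[CGW26]{CGW26}
Z.~Chen, M.~Gao, and Q.~Wang. Optimal von Neumann entropy estimation.
arXiv:2608.11151, 2026.

\bibitem[CHW07]{CHW07}
A.~M. Childs, A.~W. Harrow, and P.~Wocjan. Weak Fourier--Schur sampling, the hidden
subgroup problem, and the quantum collision problem. \emph{STACS}, 2007.

\bibitem[CLW]{CLW}
K.~Chen, Y.~Liu, and Q.~Wang. Trace estimation of quantum state powers: sample complexity
and computational hardness. arXiv:2505.09563.

\bibitem[CW25]{CW25}
K.~Chen and Q.~Wang. Improved sample upper and lower bounds for trace estimation of
quantum state powers. \emph{COLT}, 2025.

\bibitem[CW26]{CW26}
K.~Chen and Q.~Wang. Nearly sample-optimal estimators for quantum R\'enyi and Tsallis
entropies. arXiv:2608.18070, 2026.

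\bibitem[DSW26]{DSW26}
M.~Doosti, R.~Sweke, and C.~Wadhwa. Distributed quantum property testing with
communication constraints. arXiv:2604.05962, 2026.

\bibitem[EAO+02]{EAO02}
A.~K. Ekert, C.~M. Alves, D.~K.~L. Oi, M.~Horodecki, P.~Horodecki, and L.~C. Kwek. Direct
estimations of linear and nonlinear functionals of a quantum state.
\emph{Phys. Rev. Lett.} 88, 217901, 2002.

\bibitem[FvdG99]{FvdG99}
C.~A. Fuchs and J.~van~de~Graaf. Cryptographic distinguishability measures for
quantum-mechanical states. \emph{IEEE Trans. Inf. Theory} 45, 1999.

\bibitem[GB10]{GB10}
M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{J. Math. Phys.} 51, 2010.

\bibitem[Kob03]{Kob03}
H.~Kobayashi. Non-interactive quantum perfect and statistical zero-knowledge.
\emph{ISAAC}, 2003.

\bibitem[LMR14]{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis.
\emph{Nature Physics} 10, 2014.

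\bibitem[LW25]{LW25}
Y.~Liu and Q.~Wang. On estimating the trace of quantum state powers.
\emph{SODA}, 2025. arXiv:2410.13559.

\bibitem[MdW16]{MdW16}
A.~Montanaro and R.~de~Wolf. A survey of quantum property testing.
\emph{Theory of Computing Graduate Surveys} 7, 2016.

\bibitem[OV96]{OV96}
A.~Okounkov and A.~Vershik. A new approach to representation theory of symmetric groups.
\emph{Selecta Math.} 2, 1996.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.

\bibitem[OW17]{OW17}
R.~O'Donnell and J.~Wright. Efficient quantum tomography II. \emph{STOC}, 2017.

\bibitem[OWad25]{OWad25}
R.~O'Donnell and C.~Wadhwa. Instance-optimal quantum state certification with entangled
measurements. arXiv:2507.06010, 2025.

\bibitem[TKR+10]{TKR10}
K.~Temme, M.~J. Kastoryano, M.~B. Ruskai, M.~M. Wolf, and F.~Verstraete. The
$\chi^2$-divergence and mixing times of quantum Markov processes.
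\emph{J. Math. Phys.} 51, 2010.

\bibitem[Wan26a]{Wan26a}
Q.~Wang. A unified complexity framework for quantum property testing.
arXiv:2608.02600, 2026.

\bibitem[Wan26b]{Wan26b}
Q.~Wang. Towards minimax estimation of high-order functionals by quantum arguments.
arXiv:2607.07540, 2026.

\end{thebibliography}

\end{document}
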